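# A Short Proof, and the Exact Range of Validity, of a Cumulative Coherence Bound for $\ell_1-\ell_2$-Minimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Shi and Wang stated a stable recovery theorem for $\ell_1-\ell_2$-minimization, for matrices with unit columns, under a cumulative coherence condition with positive integer parameters $s\le s_1$ and $s_2$. As printed, the theorem is false for some parameters. We determine exactly which triples $(s,s_1,s_2)$ make it true, and we prove it for all of them with the printed hypothesis and constants. They include every triple with $s_1=s$. The proof estimates the Gram matrix one row at a time, uses no block decomposition, and quotes no earlier result. A regular simplex gives a counterexample for every other triple.

**INDEX TERMS** $\ell_1-\ell_2$-minimization, cumulative coherence, stable recovery, compressed sensing.

## I. INTRODUCTION

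Compressed sensing seeks a sparse or nearly sparse signal $x\in\mathbb R^n$ from data $y$ with $\|y-Ax\|_2\le\epsilon$, where $A\in\mathbb R^{m\times n}$ has fewer rows than columns. Finding the sparsest feasible vector is NP-hard, so one minimizes a substitute such as the $\ell_1$ norm [2]. A nonconvex substitute [3] leads to the model

$$\min_{z\in\mathbb R^n}\ f(z):=\|z\|_1-\|z\|_2\qquad\text{subject to}\qquad\|y-Az\|_2\le\epsilon.\tag{1}$$

For $\ell_1$-minimization, Tropp [4] proved exact recovery under a cumulative coherence condition, and Li and Chen [5] treated stable recovery. Cai, Wang and Xu [6] established the sharp mutual coherence threshold for stable recovery. Model (1) has been analyzed through restricted isometry and orthogonality constants [3], [7], mutual coherence [8], [9], and cumulative coherence [1], [10]. Tran and Webster [11] showed that the null space property for $\ell_1$ also suffices for (1) when the signal is exactly sparse and there is no noise.

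Our subject is the main theorem of Shi and Wang [1, Theorem 1]. Their argument, the only one we know of, imports four results: a cone inequality from [7], an eigenvalue bound from [2], an orthogonality bound from [5], and a norm inequality from [12]. It cuts the error into blocks, telescopes over the blocks, and finally absorbs an error term that occurs on both sides of the estimate.

**The theorem cannot be proved for all the parameters it allows, because it is false for some of them.** We prove it unchanged for every triple for which it is true, and disprove it for the rest. Two observations shorten the proof. First, the error of (1) satisfies the cone inequality of $\ell_1$-minimization, with a slightly larger constant on the signal's tail, so there is no extra error term to absorb. Second, cumulative coherence bounds weighted row sums of the Gram matrix directly, so no blocks are needed. We retain two standard steps that also appear in [1]: testing the error against its largest entries, and passing from those entries to its full norm.

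Section II gives two lemmas and Section III states the results. Section IV compares them with earlier conditions, Section V works through an example, and Section VI concludes. All proofs are in the Appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$. The vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere, and $\mathbf 1_T$ is the indicator vector of $T$. The vector $z_{\max(k)}$ retains $k$ entries of $z$ of largest modulus, and $z_{-\max(k)}=z-z_{\max(k)}$. For the signal $x$, put $\sigma_k=\|x_{-\max(k)}\|_1$. Absolute values of vectors, and inequalities between vectors, are entrywise.

## II. PRELIMINARY

Throughout, the columns $A_1,\dots,A_n$ of $A$ have unit Euclidean norm, and $g_{ij}=|\langle A_i,A_j\rangle|$.

**Definition 1 ([4]).** For an integer $0\le\ell\le n-1$, the cumulative coherence of $A$ is

$$\mu_1(\ell)=\max\Big\{\sum_{j\in J}g_{ij}:\ i\in[n],\ J\subset[n]\setminus\{i\},\ |J|=\ell\Big\}.$$

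The mutual coherence is $\mu=\mu_1(1)$.

The first lemma replaces the set $J$ by weights. It is an elementary dual form of the polytope representation of Cai and Zhang [13], which Li and Chen [5] applied to cumulative coherence.

**Lemma 1.** Fix $i\in[n]$ and an integer $0\le\ell\le n-1$. If $0\le v_j\le L$ for $j\ne i$ and $\sum_{j\ne i}v_j\le\ell L$, then

$$\sum_{j\ne i}g_{ij}v_j\le\mu_1(\ell)L.$$

The second lemma is the cone inequality. Unlike the one used in [1] and [7], it has no term $\|h\|_2$. It is a quantitative counterpart, for the penalty $f$, of the result of Tran and Webster [11], whose proof also uses monotonicity and the truncation of large entries.

**Lemma 2.** Let $k\in[n]$, $f(\bar x)\le f(x)$ and $h=\bar x-x$. Then

$$\|h_{-\max(k)}\|_1\le\|h_{\max(k)}\|_1+\Big(2+\frac1{2\sqrt k-1}\Big)\sigma_k.$$

## III. MAIN RESULT

We write $k$ and $r$ for the parameters $s_1$ and $s_2$ of [1]. Thus $s,k,r$ are positive integers with $s\le k$, and we assume $k+r\le n$ so that the coherences below are defined. The signal satisfies $\|y-Ax\|_2\le\epsilon$, and $\bar x$ is any solution of (1). Put

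$$M=k+r-1,\qquad a=\mu_1(k-1),\qquad b=\mu_1(M).$$

The constants of [1] are

$$\begin{aligned}
\alpha&=2\sqrt2\,kr-r\sqrt k,\\
\beta&=2\sqrt{2kr}\,\big(\tfrac r4-k+2s\big)-\sqrt r\,\big(\tfrac r4-5k+2s\big),\\
\gamma&=8k\sqrt r+k-\tfrac r4-2s.
\end{aligned}$$

The fraction in condition (8) of [1] has numerator $4\beta$ and denominator $4\alpha$. With $\tau=\beta/\alpha$, the assertion of [1, Theorem 1] is therefore that

$$a+\tau b<1\tag{2}$$

implies

$$\|\bar x-x\|_2\le\frac{8kr\sqrt{1+a}}{\alpha(1-a)-\beta b}\,\epsilon+\frac{2r\sqrt k\,(1-a)+\gamma b}{\alpha(1-a)-\beta b}\,\sigma_k.\tag{3}$$

Its truth is decided by the number

$$\theta=\frac{k}{\min\{M,\,2k-1\}}\in\big(\tfrac12,1\big].$$

**Theorem 1.** Fix positive integers $s,k,r$ with $s\le k$.

(i) If $\tau\ge\theta$, then (2) implies (3). In particular, this holds for every $r$ when $k=s$.

(ii) If $\tau<\theta$, there are a matrix satisfying (2), a $k$-sparse signal, and a solution of (1) with $\epsilon=0$ for which (3) fails.

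Part (i) follows from the next estimate by comparing constants.

**Theorem 2.** Let $N=\min\{M,4k\}$. If $D:=1-a-\theta b>0$, then

$$\|\bar x-x\|_2\le\frac{2\sqrt{2(1+a)}}{D}\,\epsilon+\Big(2+\frac{8kb}{ND}\Big)\frac{\sigma_k}{\sqrt{8k}-1}.\tag{4}$$

The proof uses only that $\bar x$ is feasible and $f(\bar x)\le f(x)$. Hence, if $D>0$ and $\epsilon=0$, every $k$-sparse signal is the unique solution of (1). It follows that the exact recovery statement [1, Theorem 2] also holds precisely when $\tau\ge\theta$.

The last theorem records what the argument of [1] yields once the two steps identified in Section IV are corrected. It is not needed for Theorem 1.

**Theorem 3.** If $r\ge8(k-s)$, then (2) implies (3) with $\sigma_s$ in place of $\sigma_k$.

## IV. COMPARISON OF BOUNDARY

Set

$$c=\sqrt{8k},\qquad t=\frac{2s-k+r/4}{\sqrt{kr}}.$$

Direct substitution gives

$$\alpha=r\sqrt k\,(c-1),\qquad \tau=t+\frac{4\sqrt{k/r}}{c-1},\qquad \frac{\gamma}{r\sqrt k}=8\sqrt{k/r}-\frac t{\sqrt r}.\tag{5}$$

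When $k=s$, we have $\tau>t=\sqrt{k/r}+\frac14\sqrt{r/k}\ge1\ge\theta$. This is the special case named in Theorem 1(i).

When $k>s$, two steps in display (20) of [1] can fail. One replaces $\sigma_s$ by the smaller number $\sigma_k$ in an upper bound. The other multiplies an upper bound by $\sqrt r/4-2(k-s)/\sqrt r$, which is negative if $r<8(k-s)$.

For $r=1$, the hypothesis of Theorem 2 is Tropp's condition $\mu_1(k-1)+\mu_1(k)<1$. Since $\mu_1(\ell)\le\ell\mu$, model (1) is stable whenever $\mu<1/(2k-1)$. For $k\ge2$, this threshold exceeds that of [9], which is quoted in [1] as

$$\frac{4k-1-\sqrt{8k+1}}{8k^2-8k}=\frac{2}{4k-1+\sqrt{8k+1}}.$$

The matrix used for Theorem 1(ii) has $\mu=1/(2k-1)$ and $D=0$, so neither threshold can be relaxed. Examples of this kind are standard for $\ell_1$-minimization; see [6].

## V. NUMERICAL EXAMPLE

The graphs in [1] use $k=3s$ and $r=s$. For these parameters,

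$$\tau=-\frac{\sqrt3}4+\frac{4\sqrt3}{\sqrt{24s}-1},\qquad\theta=\frac{3s}{4s-1}>\frac34.$$

At $s=2$ we have $\tau<0.74$, and $\tau$ decreases with $s$. Thus the printed theorem fails for this choice whenever $s\ge2$.

For instance, take $s=2$, and let the columns of $A$ be the 12 unit vertices of a regular simplex centered at the origin of $\mathbb R^{11}$. Then $a=5/11$, $b=7/11$ and $a+\tau b<0.93$. The columns sum to zero, so the 6-sparse vectors $\mathbf 1_{\{1,\dots,6\}}$ and $-\mathbf 1_{\{7,\dots,12\}}$ give the same data. No decoder recovers both.

For $s\ge13$ we even have $\tau<0$. An identity matrix with one column repeated has $a=b=1$ and then satisfies (2), although it confuses two 1-sparse signals. So replacing $\sigma_k$ by $\sigma_s$ does not by itself repair the theorem, and Theorem 3 needs some restriction on the parameters.

## VI. CONCLUSION

The theorem of Shi and Wang holds exactly for those parameters that satisfy

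$$\frac\beta\alpha\ge\frac{s_1}{s_1+\min\{s_1,s_2\}-1}.$$

In this whole range it follows from a cone inequality and a weighted row sum estimate, both of which have short direct proofs.

## APPENDIX

In proving the upper bounds we may assume that $h=\bar x-x\ne0$. Let $T$ index $k$ entries of $h$ of largest modulus, and put

$$H=\|h_T\|_2,\qquad P=\|h_{T^c}\|_1,\qquad\lambda=\frac{\|h_T\|_1}{k},\qquad\kappa=\min_{i\in T}|h_i|.$$

Then $\|h_{T^c}\|_\infty\le\kappa\le\lambda\le H/\sqrt k$ and $\lambda>0$.

### A. Proof of Lemma 1

The case $\ell=0$ is trivial. Otherwise, let $J$ index the $\ell$ largest numbers $g_{ij}$ with $j\ne i$, and let $\xi$ be the smallest of these. Then

$$\sum_{j\ne i}g_{ij}v_j\le\xi\sum_{j\ne i}v_j+L\sum_{j\in J}(g_{ij}-\xi)\le L\sum_{j\in J}g_{ij}\le\mu_1(\ell)L.\qquad\square$$

### B. Proof of Lemma 2

The function $f$ depends only on the moduli of the entries and is nondecreasing in them. Indeed, $0\le z\le z'$ gives $\|z'\|_2-\|z\|_2\le\|z'-z\|_1=\|z'\|_1-\|z\|_1$.

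Let $S$ index $k$ entries of $x$ of largest modulus. Put $u=|\bar x_S|$ and

$$\phi(\xi)=\|u\|_1+\xi-\sqrt{\|u\|_2^2+\lambda\xi}\qquad(\xi\ge0).$$

Since $\|h_S\|_1\le k\lambda$, there is a vector $z\ge|h_S|$ supported on $S$ with $\|z\|_1=k\lambda$. It satisfies $\|z\|_2^2\ge k\lambda^2$ and $|x|\le u+z+|x_{S^c}|$. The three summands are nonnegative, so

$$f(x)\le f\big(u+z+|x_{S^c}|\big)\le\phi(k\lambda)+\sigma_k.$$

Next let $p_j=\min\{|\bar x_j|,\lambda\}$ for $j\notin S$, let $p_j=0$ for $j\in S$, and put $W=\|p\|_1$. Then $|\bar x|\ge u+p$ and $\|p\|_2^2\le\lambda W$, so

$$f(\bar x)\ge f(u+p)\ge\phi(W).$$

Thus $\phi(W)-\phi(k\lambda)\le\sigma_k$. Since $\phi'\ge1-1/(2\sqrt k)$ on $[k\lambda,\infty)$, we obtain

$$W\le k\lambda+\Big(1+\frac1{2\sqrt k-1}\Big)\sigma_k.$$

Finally, $T^c$ indexes the $n-k$ smallest moduli of $h$, all of which are at most $\lambda$. Therefore

$$P\le\sum_{j\notin S}\min\{|h_j|,\lambda\}\le W+\sigma_k.\qquad\square$$

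### C. Proof of Theorem 2

For $i\in T$ and $j\ne i$, let $v_{ij}=|h_i|$ if $j\in T$, and $v_{ij}=|h_j|$ otherwise. From $g_{ij}=g_{ji}$ and $2|h_ih_j|\le h_i^2+h_j^2$ we get

$$\sum_{i,j\in T,\ i\ne j}g_{ij}|h_ih_j|\le\sum_{i,j\in T,\ i\ne j}g_{ij}h_i^2\le aH^2.$$

In particular, $\|Ah_T\|_2^2\le(1+a)H^2$. Expand $\langle Ah,Ah_T\rangle$, and use the first inequality above together with $\|Ah\|_2\le2\epsilon$:

$$H^2-\sum_{i\in T}|h_i|\sum_{j\ne i}g_{ij}v_{ij}\le\langle Ah,Ah_T\rangle\le2\epsilon\sqrt{1+a}\,H.\tag{6}$$

We split the weights in each row into two parts. Put

$$\omega=\frac{P}{(k-1)\kappa+P},\qquad w_j=\omega\min\{|h_j|,\kappa\},\qquad L=\max\Big\{\frac PM,\ \omega\kappa\Big\},$$

with $\omega=0$ if $P=0$. Fix $i\in T$. As $j$ ranges over $[n]\setminus\{i\}$:

- the numbers $w_j$ lie in $[0,L]$ and sum to $P\le ML$;
- the numbers $v_{ij}-w_j$ lie in $[0,|h_i|]$ and sum to $(k-1)|h_i|$.

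Lemma 1, applied to each part, gives $\sum_{j\ne i}g_{ij}v_{ij}\le bL+a|h_i|$. Inserting this in (6) and using $\|h_T\|_1\le\sqrt k\,H$ yields

$$(1-a)H\le2\epsilon\sqrt{1+a}+\sqrt k\,bL.\tag{7}$$

It remains to bound $L$. Recall that $c=\sqrt{8k}$, and put $E=2c\,\sigma_k/(c-1)$. Since $c-1\le2(2\sqrt k-1)$, Lemma 2 gives $P\le k\lambda+E$. The product $\omega\kappa$ is nondecreasing in both $\kappa$ and $P$, so

$$\omega\kappa\le\frac{\lambda(k\lambda+E)}{(2k-1)\lambda+E}\le\frac{k\lambda}{2k-1}+\frac{(k-1)E}{(2k-1)^2}\le\theta\lambda+\frac E{4k}.$$

Also $P/M\le\theta\lambda+E/M$. Hence $L\le\theta\lambda+E/N$, and (7) gives

$$DH\le2\epsilon\sqrt{1+a}+\frac{\sqrt k\,bE}{N}.\tag{8}$$

Finally,

$$\|h\|_2^2\le H^2+\lambda P\le2H^2+\frac{HE}{\sqrt k}\le\Big(\sqrt2\,H+\frac Ec\Big)^2.\tag{9}$$

Substituting (8) into (9), and using $c\sqrt{2k}=4k$, proves (4). $\square$

### D. Proof of Theorem 1

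(i) Put $\Delta=1-a-\tau b>0$ and $K=8\sqrt{k/r}+2\tau-t/\sqrt r$. By (5), inequality (3) is the same as

$$(c-1)\|h\|_2\le\frac{8\sqrt{k(1+a)}}{\Delta}\,\epsilon+\Big(2+\frac{Kb}{\Delta}\Big)\sigma_k.\tag{10}$$

Since $\tau\ge\theta$, we have $D\ge\Delta$, and Theorem 2 applies. Moreover, $2\sqrt2\,(c-1)<8\sqrt k$. So (4) implies (10) once we check that $K\ge8k/N=\max\{8k/M,2\}$.

As $\tau>\max\{t,0\}$, we have $K\ge8\sqrt{k/r}+\tau$. This is at least $8k/M$, because $M\ge\max\{k,r\}\ge\sqrt{kr}$. Also $\tau>t>\frac14\sqrt{r/k}-\sqrt{k/r}$, so

$$K>7\sqrt{k/r}+\tfrac14\sqrt{r/k}\ge\sqrt7>2.$$

(ii) Let the columns of $B\in\mathbb R^{(2k-1)\times2k}$ be the unit vertices of a regular simplex centered at the origin. Their pairwise inner products equal $-1/(2k-1)$. Take the block diagonal matrix $A=\operatorname{diag}(B,I_r)$. Its kernel is spanned by $\mathbf 1_{[2k]}$, and

$$\mu_1(\ell)=\frac{\min\{\ell,2k-1\}}{2k-1}.$$

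Thus $a+\theta b=1$ and $b>0$, so (2) holds when $\tau<\theta$.

Take $x=\mathbf 1_{[k]}$, $y=Ax$ and $\epsilon=0$. The feasible vectors are $x-\xi\mathbf 1_{[2k]}$ with $\xi\in\mathbb R$, and

$$f\big(x-\xi\mathbf 1_{[2k]}\big)\ge(k-\sqrt k)\big(|1-\xi|+|\xi|\big)\ge k-\sqrt k,$$

with equality at $\xi=1$. Hence $\bar x=x-\mathbf 1_{[2k]}$ solves (1). Its error is $\sqrt{2k}$, whereas the right side of (3) is zero. Both $x$ and $\bar x$ are $k$-sparse, so no rule for choosing among minimizers avoids the failure. $\square$

### E. Proof of Theorem 3

If $k=1$, then $s=k$ and Theorem 1(i) applies. Let $k\ge2$ and $F=2\sigma_s+\|h\|_2$. From $f(\bar x)\le f(x)$ and the triangle inequality,

$$\|x\|_1+\|h\|_2\ge\|\bar x\|_1\ge\|x\|_1-2\sigma_s+\|h\|_1-2\|h_{\max(s)}\|_1.$$

Since $\|h_{\max(s)}\|_1\le k\lambda-(k-s)\kappa$, this gives $P\le k\lambda-2(k-s)\kappa+F$.

The arithmetic–geometric mean inequality gives $\omega\kappa\le\sqrt{\kappa P/k}\le(P+r\kappa/4)/\sqrt{kr}$. The hypothesis $r/4\ge2(k-s)$ gives $t>0$ and, with $M\ge\sqrt{kr}$ and $\kappa\le\lambda$,

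$$L\le\frac{P+r\kappa/4}{\sqrt{kr}}\le t\lambda+\frac F{\sqrt{kr}}.$$

Inequality (7) did not use the assumption $D>0$. It therefore yields

$$(1-a-tb)H\le2\epsilon\sqrt{1+a}+\frac{bF}{\sqrt r}.$$

Since $P\le k\lambda+F$, inequality (9) holds with $F$ in place of $E$. With $q=c/(c-1)$, it gives $F\le q(2\sigma_s+\sqrt2H)$. By (5), $\tau=t+\sqrt2\,q/\sqrt r$. Consequently,

$$\Delta H\le2\epsilon\sqrt{1+a}+\frac{2qb\,\sigma_s}{\sqrt r},\qquad(c-1)\|h\|_2\le2\sigma_s+4\sqrt k\,H.$$

These two inequalities imply (10) with $\sigma_s$ in place of $\sigma_k$, because

$$8q\sqrt{k/r}=8\sqrt{k/r}+2(\tau-t)\le K.\qquad\square$$
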